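# ONE LOGARITHM PER VANISHING VARIANCE: WORST-CASE RATES FOR REGULARIZED DEMAND ESTIMATION WITH NORMAL TASTES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Sun and Wets estimate the pure characteristics demand model by regularizing and sampling its equilibrium constraints. Their convergence theory gives no rate. We show how slow the convergence can be when the random coefficients are independent and normal and the parameters lie in a compact box. Let $\delta$ be the sum of the regularization parameter and the constraint tolerance, where the tolerance dominates the sampling error. For every $\kappa\ge1$ we construct a model with $\kappa$ unknown variances and a unique solution, in which every approximate solution has error of order $(\log_\kappa(1/\delta))^{-1/2}$. Here $\log_\kappa$ is the $\kappa$-fold logarithm. Conversely, if at most $\kappa$ unknown variances vanish at each solution, and the optimal value is overestimated by at most $O(\delta)$, then the error is bounded by a negative power of $\log_\kappa(1/\delta)$. The power depends on the model, but the number of logarithms does not grow with the number of markets or products. In the example, any estimator based on observed choices needs a tower of $\kappa$ exponentials as its worst-case sample size to reach a fixed accuracy.

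**Key words.** Stochastic equilibrium, regularization, sample average approximation, error bound, Hardy field.

**AMS subject classifications.** 90C33, 90C15, 90C31, 03C64.

## 1. Introduction

A convergence theorem for an estimation procedure leaves a practical question open: how small must the regularization parameter be, and how large the sample, before the estimates are accurate? We study this question for the procedure of Chen, Sun and Wets [7] and the pure characteristics demand model [5].

There are $T$ markets. A consumer is a standard normal vector $\boldsymbol\xi\in\mathbb R^K$, whose utilities for the $n$ products of market $t$ are

$$u_t(\xi,x)=c_t(\mu+\sigma\circ\xi)-p_t+y_t. \tag{1.1}$$

The characteristics $c_t\in\mathbb R^{n\times K}$ and prices $p_t$ are given, $\circ$ is the componentwise product, and $n$ may depend on $t$. The variable $x=(y,\mu,\sigma)$ consists of the demand shocks and the means and standard deviations of the coefficients. This is the model of [7, §4] with the parameter $x_4$ of the lognormal price coefficient fixed at zero. Given observed shares $b_t$, the estimation problem is

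$$\begin{array}{ll}\min_{x\in X}& f(x)=\frac12\|y\|^2\\ \text{subject to}&\mathbb E[S_t(\boldsymbol\xi,x)]\ni b_t,\quad t=1,\dots,T,\end{array} \tag{1.2}$$

where $S_t(\xi,x)=\operatorname{argmax}\{\langle s,u_t(\xi,x)\rangle\mid s\ge0,\ \langle e,s\rangle\le1\}$, $e=(1,\dots,1)$, and the expectation is the set of means of measurable selections. The set $X$ is a compact box. A coordinate is *known* if its two bounds coincide and *unknown* otherwise. We assume that (1.2) is feasible, and write $v$ for its optimal value and $X^*$ for its solution set.

The procedure of [7] replaces $S_t(\xi,x)$ by the vector $s=s_t^\varepsilon(\xi,x)$ in the unique solution of

$$0\le s\ \perp\ \varepsilon s+\gamma e-u_t(\xi,x)\ge0,\qquad 0\le\gamma\ \perp\ 1+\varepsilon\gamma-\langle e,s\rangle\ge0. \tag{1.3}$$

For iid draws $\xi^1,\xi^2,\dots$, put $F^\varepsilon_{t,N}(x)=N^{-1}\sum_{i\le N}s_t^\varepsilon(\xi^i,x)$ and $F^\varepsilon_{t,\infty}(x)=\mathbb E[s_t^\varepsilon(\boldsymbol\xi,x)]$. One then solves

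$$\begin{array}{ll}\min_{x\in X}& f(x)\\ \text{subject to}&\|F^\varepsilon_{t,N}(x)-b_t\|\le r,\quad t=1,\dots,T.\end{array} \tag{1.4}$$

This is the regularized problem when $N=\infty$ and its sample average approximation (SAA) otherwise. We fix $\tau\in(0,\frac12)$ and allow every triple $(\varepsilon,r,N)$ with

$$0<\varepsilon\le1,\qquad r\ge N^{-\tau}.$$

In particular, any $r\ge0$ is allowed when $N=\infty$. For large $N$ this covers the tolerances $r(\varepsilon)+cN^{-\tau}$ of [7], after a slight increase of $\tau$ if $c<1$. We put $\delta=\varepsilon+r$ and denote the optimal value of (1.4) by $\hat v$.

The convergence theorems in [7] are qualitative; the method was later applied to pricing in [17]. In econometrics, asymptotic normality is known under regularity and rank conditions [4], and vanishing variances are known to distort inference in the random coefficient logit model [11]. Since (1.2) has finitely many parameters and a Gaussian distribution, one might still expect an error bounded by some power of $\delta$.

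Our main results are an example that rules this out and a bound that matches its number of logarithms. For each $\kappa\ge1$ we give an instance with $\kappa$ unknown variances and a unique solution $x^*$ such that, almost surely, *every* solution $x$ of (1.4) satisfies

$$\|x-x^*\|=\frac{q+o(1)}{\sqrt{2\log_\kappa(\delta^{-1/2})}}\qquad\text{as }\delta\to0, \tag{1.5}$$

where $q=0.6744\ldots$ is the upper quartile of the standard normal law. In the other direction, suppose that at most $\kappa$ unknown $\sigma_k$ vanish at each point of $X^*$ and that $(\hat v-v)_+=O(\delta)$. Then, for some $\alpha>0$ depending on the instance, the solutions of (1.4) almost surely satisfy

$$d(x,X^*)\le\big(\log_\kappa(1/\delta)\big)^{-\alpha}\qquad\text{for small }\delta. \tag{1.6}$$

The example chains degenerate constraints. This is a classical device in the study of error bounds, as in Sturm [16], and logarithmic error bounds are known for the exponential cone [12]. Here the chain is built from market share equations alone, with positive shares and no ties.

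The results closest to (1.6) concern Pfaffian functions. The theorem of Lion, Miller and Speissegger [13], combined with Section 3.1 below, would give an unspecified number of logarithms. Gabrielov's exponential Łojasiewicz inequality [10], recently generalized by Vorobjov [19], uses as many exponentials as there are functions in the Pfaffian chain. For (1.2) that number grows with $T$ and $n$. To obtain the exact count $\kappa$ we use the intermediate value theorem for Hardy fields of Aschenbrenner, van den Dries and van der Hoeven [3].

Section 2 introduces a continuous residual for the set-valued constraints. Section 3 proves an error bound for this residual and deduces (1.6). Section 4, which does not depend on Section 3, proves (1.5) and a lower bound for arbitrary estimators.

Throughout, $\|\cdot\|$ is the Euclidean norm, $d$ the associated distance, and $\Phi,\varphi$ the standard normal distribution function and density. We set $\log_0z=z$ and $\log_{j+1}z=\log\log_jz$. Positive constants $c,C$ depend on the instance and may change from line to line. Statements for $\delta\to0$ are uniform over the allowed triples, although how small $\delta$ must be may depend on the sequence of draws.

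## 2. A residual for the market share constraints

We treat not buying as alternative $0$, with utility $u_{t0}=0$. A vector $s\in\mathbb R^n$ is extended by $s_0=1-\langle e,s\rangle$, and $s(A)=\sum_{j\in A}s_j$. For a nonempty proper subset $A$ of $\{0,\dots,n\}$, let

$$\Delta_{tA}(\xi,x)=\max_{i\in A}u_{ti}(\xi,x)-\max_{j\notin A}u_{tj}(\xi,x),\qquad \pi_{tA}(x,\eta)=P\{\Delta_{tA}(\boldsymbol\xi,x)>\eta\}.$$

Define

$$\rho(x)=\min\{\eta\ge0\mid \pi_{tA}(x,\eta)\le b_t(A)+\eta\ \text{ for all }t,A\},\qquad \Gamma(x)=\rho(x)+(f(x)-v)_+. \tag{2.1}$$

The minimum exists and is at most $1$, because $\pi_{tA}(x,\cdot)$ is nonincreasing and right continuous. For $\eta=0$ the conditions in (2.1) are Artstein's inequalities [1].

**LEMMA 2.1.** *A point $x\in X$ is feasible for (1.2) if and only if $\rho(x)=0$. Moreover,*

$$|\Gamma(x)-\Gamma(x')|\le C\|x-x'\|^{1/2}\qquad\text{for }x,x'\in X, \tag{2.2}$$

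*and $X^*=\{x\in X\mid\Gamma(x)=0\}$ is nonempty and compact.*

*Proof.* Every selection of $S_t$ has $s(A)=1$ when $\Delta_{tA}>0$, so feasibility implies $\rho(x)=0$. Conversely, let $\rho(x)=0$ and group together the alternatives whose utilities are the same affine function of $\xi$. Almost surely, the best alternatives form exactly one group. The probability that this group is $A$ is at most $b_t(A)$. Both quantities sum to $1$ over the groups, so they are equal. Dividing the choice within each group in proportion to $b_t$ gives a selection with mean $b_t$.

With $h=\|x-x'\|$ we have $|\Delta_{tA}(\xi,x)-\Delta_{tA}(\xi,x')|\le C(1+\|\xi\|)h$. By Markov's inequality,
$$\pi_{tA}(x',\eta+\sqrt h)\le\pi_{tA}(x,\eta)+C\sqrt h.$$
Hence $\rho(x')\le\rho(x)+C\sqrt h$. The remaining assertions follow, since $X$ is compact and $f$ is Lipschitz on $X$. □

**LEMMA 2.2.** *Let $s$ solve (1.3), and let $U=\max_{0\le j\le n}u_{tj}$. Then $0\le s_j\le1+\varepsilon U$ for $j\ge1$, and*
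$$\mathbb 1\{\Delta_{tA}>2\varepsilon\}\le s(A)+2\varepsilon U.$$

*Proof.* If $\gamma>0$, some $s_j$ with $j\ge1$ is positive and $\gamma=u_{tj}-\varepsilon s_j$. Thus $\gamma\le U$ in all cases, which gives the first assertion. The extension of $\bar s=s/(1+\varepsilon\gamma)$ is a probability vector, and $|\bar s(A)-s(A)|\le\varepsilon U$. This proves the second assertion when $\varepsilon U>1$.

If $\varepsilon U\le1$, then (1.3) gives $U\le\gamma+2\varepsilon$. Also, $\bar s_j>0$ implies $u_{tj}\ge\gamma$; for $j=0$ this holds because $\bar s_0>0$ forces $\gamma=0$. Hence $\Delta_{tA}>2\varepsilon$ implies $\bar s(A)=1$. □

Taking expectations, we obtain

$$\pi_{tA}(x,2\varepsilon)\le F^\varepsilon_{t,\infty}(x)(A)+C\varepsilon. \tag{2.3}$$

We say that $x$ has *no ties* if no two alternatives of a market have the same utility function at $x$. Then $\mathbb E[S_t(\boldsymbol\xi,x)]$ is a single vector $F_t(x)$, and $\pi_{tA}(x,2\varepsilon)\ge F_t(x)(A)-O(\varepsilon)$. Applying (2.3) to singletons and their complements gives

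$$\|F^\varepsilon_{t,\infty}(x)-F_t(x)\|=O(\varepsilon). \tag{2.4}$$

This estimate is uniform in $x$ wherever the variances of all utility differences are bounded away from zero.

**LEMMA 2.3.** *There is $\beta\in(0,1]$ such that, almost surely, for all sufficiently small $\delta$,*

$$\max_t\sup_{x\in X}\|F^\varepsilon_{t,N}(x)-F^\varepsilon_{t,\infty}(x)\|\le r^{1+\beta}, \tag{2.5}$$

*and every feasible point of (1.4) satisfies $\rho(x)\le C\delta$.*

*Proof.* The map $(\xi,x,\varepsilon)\mapsto s_t^\varepsilon(\xi,x)$ is semialgebraic. Therefore the sets $\{\xi\mid s^\varepsilon_{tj}(\xi,x)>z\}$, indexed by $(x,\varepsilon,z)$, form a Vapnik–Chervonenkis class. By [8, Theorem 12.5], the probability that the empirical measure errs by more than $h$ on some such set is at most $CN^Ce^{-Nh^2/32}$. By the Borel–Cantelli lemma, almost surely and for large $N$, all these errors are at most $N^{-1/2}\log N$, and $\max_{i\le N}\|\xi^i\|\le\log N$.

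Lemma 2.2 gives $0\le s^\varepsilon_{tj}\le C(1+\|\xi\|)$. Integrate the errors over $z\ge0$. The range $z>C(1+\log N)$ contributes at most $C\,\mathbb E(\|\boldsymbol\xi\|-\log N)_+=o(1/N)$. So the left side of (2.5) is $O(N^{-1/2}\log^2N)$, uniformly in $\varepsilon$. Choose $\beta$ with $\tau(1+\beta)<\frac12$. Since $N^{-\tau}\le r\le\delta$, (2.5) follows.

A feasible point of (1.4) now has $\|F^\varepsilon_{t,\infty}(x)-b_t\|\le2r$, and (2.3) gives $\rho(x)\le C\delta$. □

## 3. Convergence rate of the SAA regularized problems

We bound $d(x,X^*)$ in terms of $\Gamma(x)$. The main step is to show that a single exponential suffices as long as no $\sigma_k$ is both nonzero and very small. A pigeonhole argument then treats the small $\sigma_k$.

### 3.1. Choice probabilities as orthant probabilities

For $a\in\mathbb R^m$ and a positive definite correlation matrix $R$, let
$$\Psi_m(a,R)=P\{Z_i<a_i,\ i=1,\dots,m\},\qquad Z\sim N(0,R),$$
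and put $\Psi_0=1$. As a function of $a$ and the entries $R_{ij}$ with $i<j$, $\Psi_m$ is real analytic on an open convex semialgebraic set. Its derivatives are

$$\begin{aligned}\partial\Psi_m/\partial a_i&=\varphi(a_i)\,P\{Z_l<a_l,\ l\ne i\mid Z_i=a_i\},\\ \partial\Psi_m/\partial R_{ij}&=\varphi_2(a_i,a_j;R_{ij})\,P\{Z_l<a_l,\ l\ne i,j\mid Z_i=a_i,\ Z_j=a_j\},\end{aligned} \tag{3.1}$$

where $\varphi_2$ is the bivariate normal density. The second formula is Plackett's [14]. The conditional probabilities are values of $\Psi_{m-1}$ and $\Psi_{m-2}$, at arguments obtained from $(a,R)$ by rational operations and square roots.

For $I\subseteq\{1,\dots,K\}$, let $X_I$ be the set of $x\in X$ for which $\sigma$ has support $I$.

**LEMMA 3.1.** *The signs of finitely many affine functions of $(x,\eta)$ divide $X_I\times[0,1]$ into pieces, on each of which $\pi_{tA}$ is a fixed integer combination of terms $\Psi_m(a,R)$ with*

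$$a_l=\frac{z_l(x,\eta)}{\|\sigma\circ w_l\|},\qquad R_{ll'}=\frac{\langle\sigma\circ w_l,\sigma\circ w_{l'}\rangle}{\|\sigma\circ w_l\|\,\|\sigma\circ w_{l'}\|}.$$

*Here the $z_l$ are affine, and $w_1,\dots,w_m$ are fixed linearly independent vectors supported on $I$. If $\lambda\ge1$ and $|\sigma_k|\ge1/\lambda$ for all $k\in I$, then $\|a\|+\|R^{-1}\|\le C\lambda^2$.*

*Proof.* Each difference $u_{ti}-u_{tj}-\eta$ has the form $V_l=z_l(x,\eta)+\langle\sigma\circ w_l,\xi\rangle$, with $w_l$ supported on $I$. The indicator of $\{\Delta_{tA}>\eta\}$ is a multilinear integer polynomial in the indicators $\chi_l=\mathbb 1\{V_l>0\}$. If $w_l=0$, then $\chi_l$ is determined by the sign of $z_l$. The remaining $V_l$ are almost surely nonzero.

We remove dependent monomials by the relations of Varchenko and Gelfand [18]. Suppose that $\sum_{l\in J}\omega_lw_l=0$ with $\omega\ne0$. Then $\sum\omega_lV_l=\sum\omega_lz_l$. After splitting according to the sign of this affine function, and replacing $\omega$ by $-\omega$ if necessary, we may assume that it is nonnegative. The terms $\omega_lV_l$ with $\omega_l\neq0$ cannot then all be negative, so almost surely
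$$\prod_{l\in J,\ \omega_l>0}(1-\chi_l)\prod_{l\in J,\ \omega_l\le0}\chi_l=0.$$
This expresses $\prod_{l\in J}\chi_l$ through monomials of lower degree. After finitely many steps only monomials with independent $w_l$ remain, and their expectations have the stated form. Finally, the Gram matrix of the vectors $\sigma\circ w_l$ has its eigenvalues in $[c\lambda^{-2},C]$, which gives the last assertion. □

Speissegger [15] constructs an o-minimal expansion of the real field with the following property. If $g$ is $C^1$ on a connected open definable set and $\partial g/\partial z_i=G_i(z,g(z))$ with definable $C^1$ functions $G_i$, then $g$ is definable. From now on, *definable* refers to this structure, with real parameters allowed.

**LEMMA 3.2.** *The functions $\Gamma$ and $d(\cdot,X^*)$ on $X$ are definable.*

*Proof.* The exponential function is definable. By (3.1) and induction on $m$, so is each $\Psi_m$. Now use Lemma 3.1, (2.1) and $X^*=\{\Gamma=0\}$. □

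### 3.2. Removing very small terms in a Hardy field

A *Hardy field* is a field of germs of real functions at $\lambda=+\infty$ that is closed under differentiation. It is ordered by eventual comparison, and each of its elements has a limit in $[-\infty,\infty]$. The definable germs form a Hardy field [9]. We fix a maximal Hardy field $\mathcal H$ that contains it. Such a field is closed under exponentials, logarithms of positive elements and antiderivatives; see the introduction of [3]. We also use the following theorem [3, Theorem A].

> *If $Q$ is a polynomial in $Y,Y',Y'',\dots$ with coefficients in $\mathcal H$, and $g_1,g_2\in\mathcal H$ are such that $Q(g_1)$ and $Q(g_2)$ have opposite signs, then $Q$ has a zero in $\mathcal H$ between $g_1$ and $g_2$.*

Let
$$\mathcal O=\{g\in\mathcal H: |g|\le e^{\lambda^\nu}\text{ for some }\nu\in\mathbb N\},\qquad \mathfrak m=\{g\in\mathcal H: |g|\le e^{-\lambda^\nu}\text{ for all }\nu\in\mathbb N\}.$$
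Then $\mathcal O$ is a ring, $\mathfrak m$ is an ideal of it, and every element of $\mathcal O\setminus\mathfrak m$ is invertible in $\mathcal O$.

If a germ in $\mathcal H$ tends to zero, so does its derivative, because the derivative has a limit. Applied to $ge^{-\lambda^\nu}$, this shows that $\mathcal O$ is closed under differentiation. Applied to $h^{1-\theta}$, where $0<h\to0$ and $0<\theta<1$, it gives $h'=o(h^\theta)$. Iterating with $\theta$ close to $1$, we get

$$h^{(i)}=o(h^{3/4})\qquad\text{for every }i\ge0. \tag{3.2}$$

In particular, $\mathfrak m$ is closed under differentiation.

The next lemma is an instance of the lifting of differential residue fields in [2, §7.1]. We derive it directly from the theorem just quoted.

**LEMMA 3.3.** *There is a field $L$, closed under differentiation, such that $\mathbb R(\lambda)\subseteq L\subseteq\mathcal O$, $L\cap\mathfrak m=\{0\}$ and $\mathcal O=L+\mathfrak m$.*

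*Proof.* By Zorn's lemma, choose a maximal differential field $L$ between $\mathbb R(\lambda)$ and $\mathcal O$. Its nonzero elements are invertible in $\mathcal O$, so $L\cap\mathfrak m=\{0\}$.

Let $g\in\mathcal O\setminus L$. There is a nonzero differential polynomial $Q$ over $L$ with $Q(g)\in\mathfrak m$, for otherwise $L$ and $g$ would generate a larger differential field inside $\mathcal O$. Choose $Q$ of least order $m$, and then of least degree in $Y^{(m)}$. Put $Q_i=\partial Q/\partial Y^{(i)}$. By minimality, $Q_m(g)\notin\mathfrak m$.

We first find a zero $\tilde g\in g+\mathfrak m$ of $Q$. We may assume that $Q(g)\ne0$. Let $w=(\log|Q(g)|)'$. Since $\log|Q(g)|\le-\lambda^2$, we have $w\to-\infty$. For $\theta\in(0,\frac12]$ put $h=|Q(g)|^\theta\in\mathfrak m$. Then $h'=\theta wh$, and so
$$\sum_{i=0}^mQ_i(g)h^{(i)}=h\,W(\theta),$$
where $W$ is a polynomial in $\theta$ of degree $m$, with coefficients in $\mathcal H$ and leading coefficient $Q_m(g)w^m\notin\mathfrak m$. This coefficient is a real linear combination of the values of $W$ at any $m+1$ distinct points. We can therefore fix $\theta\in(0,\frac12]$ with $W(\theta)\notin\mathfrak m$.

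In the Taylor expansion of $Q(g\pm h)$, the constant term is at most $h^2$ in absolute value. By (3.2), the terms of degree at least two are bounded by $h^{3/2}$ times an element of $\mathcal O$. Hence
$$Q(g\pm h)/h\in\pm W(\theta)+\mathfrak m.$$
These two values have opposite signs, so $Q$ has a zero $\tilde g$ between $g-h$ and $g+h$.

The values of any differential polynomial over $L$ at $g$ and at $\tilde g$ differ by an element of $\mathfrak m$. By the minimality of $m$, the field $L_1=L(\tilde g,\dots,\tilde g^{(m-1)})$ therefore lies in $\mathcal O$, and $Q(\tilde g)=0$ is a nontrivial algebraic equation for $\tilde g^{(m)}$ over $L_1$. (For $m=0$, read $L_1=L$.) Thus the ring $L_2=L_1[\tilde g^{(m)}]\subseteq\mathcal O$ is a field. Differentiating $Q(\tilde g)=0$ and using $Q_m(\tilde g)\ne0$ gives $\tilde g^{(m+1)}\in L_2$. So $L_2$ is a differential field. By maximality $\tilde g\in L$, and $g\in L+\mathfrak m$. □

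We will use $L\cap\mathfrak m=\{0\}$ in the following form:

$$g\in L,\quad h\in\mathfrak m,\quad g\le h\qquad\Longrightarrow\qquad g\le0. \tag{3.3}$$

**LEMMA 3.4.** *Let $a$ and $R$ have entries in $L$, with $R$ eventually a positive definite correlation matrix. If $\|a\|$ and $\|R^{-1}\|$ are bounded by a power of $\lambda$, then $\Psi_m(a,R)\in L$.*

*Proof.* Let $g\in L$. In each of the following three cases the germ considered lies in $\mathcal O$. We write it as $\ell+h$ with $\ell\in L$ and $h\in\mathfrak m$, and show that $h=0$.

(a) For $\sqrt g$ with $g>0$: we have $g-\ell^2\in L\cap\mathfrak m$ and $\ell>0$, so $\ell=\sqrt g$.

(b) For an antiderivative of $g$: we have $h'=g-\ell'\in L\cap\mathfrak m$, so $h$ is constant and therefore zero.

(c) For $e^g$, with $|g|$ bounded by a power of $\lambda$: we have $h'-gh=g\ell-\ell'\in L\cap\mathfrak m$. So $h$ is a constant multiple of $e^g$, which is not in $\mathfrak m$, and the constant is zero.

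Now use induction on $m$. The least eigenvalue of each conditional covariance matrix in (3.1), and of the associated correlation matrix, is at least that of $R$. Hence the arguments of $\Psi_{m-1}$ and $\Psi_{m-2}$ in (3.1) again satisfy the growth condition. By (a), their entries are in $L$. The densities in (3.1) are in $L$ by (a) and (c). By the chain rule, the derivative of $\Psi_m(a,R)$ with respect to $\lambda$ is in $L$, and (b) completes the proof. □

### 3.3. The error bound

For $\lambda\ge1$, consider the compact set
$$X(\lambda)=\{x\in X\mid\text{for each }k,\ \sigma_k=0\text{ or }|\sigma_k|\ge1/\lambda\}.$$

**PROPOSITION 3.5.** *Fix $\lambda_0\ge1$. There is $\nu\in\mathbb N$ such that, for all large $\lambda$ and all $x\in X$ with $d(x,X^*)\ge1/\lambda$:*

*(i) if $x\in X(\lambda_0)$, then $\Gamma(x)\ge\lambda^{-\nu}$;*

*(ii) if $x\in X(\lambda)$, then $\Gamma(x)\ge\exp(-\lambda^\nu)$.*

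*Proof.* (i) On $X(\lambda_0)\times[0,1]$, Lemma 3.1 evaluates the analytic functions $\Psi_m$ only on compact subsets of their domains. Hence $\Gamma$ is subanalytic on $X(\lambda_0)$, and it is continuous by (2.2). If it has no zero there, (i) follows from compactness. Otherwise we use the Łojasiewicz inequality [6, Theorem 6.4]: if two nonnegative continuous subanalytic functions on a compact set have the same zeros, each dominates a positive multiple of a power of the other. Apply it to $\Gamma$ and the distance to $X^*\cap X(\lambda_0)$, which is at least $d(\cdot,X^*)$.

(ii) The compact sets $\{x\in X(\lambda)\mid d(x,X^*)\ge1/\lambda\}$ increase with $\lambda$, and we may assume that they are eventually nonempty. By Lemma 3.2 and definable choice [9], there is a definable curve $x(\lambda)$ of minimizers of $\Gamma$ over these sets. Its coordinates and $\Gamma(x(\lambda))$ lie in $\mathcal O$, and the support $I$ of $\sigma(\lambda)$ is eventually constant. It suffices to show that $\Gamma(x(\lambda))\notin\mathfrak m$. Suppose the contrary.

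By Lemma 3.3 there is a curve $\tilde x(\lambda)$ with coordinates in $L$ such that $\|\tilde x-x\|\in\mathfrak m$. Applying (3.3) to the bounds that define $X$ shows that $\tilde x(\lambda)\in X$ eventually. For $k\notin I$ we have $\tilde\sigma_k\in L\cap\mathfrak m=\{0\}$, and for $k\in I$ we have $|\tilde\sigma_k|\ge1/(2\lambda)$. By (2.2),
$$\Gamma(\tilde x)\le\eta:=\Gamma(x)+C\|\tilde x-x\|^{1/2}\in\mathfrak m.$$
Since $f(\tilde x)-v\in L$, (3.3) gives $f(\tilde x)\le v$.

Consider a utility difference $u_{ti}-u_{tj}$ at $\tilde x$. If it is random, it is normal with standard deviation at least $c/\lambda$, and it lies in $(0,\eta]$ with probability at most $C\lambda\eta$. If it is not random, its germ is in $L$, and by (3.3) it eventually avoids $(0,\eta]$. Therefore
$$\pi_{tA}(\tilde x,0)\le\pi_{tA}(\tilde x,\eta)+C\lambda\eta\le b_t(A)+(1+C\lambda)\eta.$$
Affine functions of $\tilde x$ have eventually constant signs, so Lemmas 3.1 and 3.4 show that $\pi_{tA}(\tilde x,0)\in L$. By (3.3) once more, $\pi_{tA}(\tilde x,0)\le b_t(A)$ for all $t$ and $A$.

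Thus $\tilde x(\lambda)\in X^*$ for large $\lambda$. Since $\|\tilde x-x\|\in\mathfrak m$, this contradicts $d(x(\lambda),X^*)\ge1/\lambda$. □

**THEOREM 3.6.** *Let $\kappa\ge0$, and suppose that at most $\kappa$ unknown $\sigma_k$ vanish at each solution of (1.2). Then there is $\alpha>0$ such that*
$$d(x,X^*)\le\big(\log_\kappa(1/\Gamma(x))\big)^{-\alpha}$$
*for all $x\in X$ with $\Gamma(x)$ positive and sufficiently small.*

*Proof.* Choose $\lambda_0$ so large that the following two conditions hold.

- If the interval allowed for $\sigma_k$ meets $(-1/\lambda_0,1/\lambda_0)$, then it contains $0$.
- Every $x\in X$ with $d(x,X^*)<1/\lambda_0$ has at most $\kappa$ indices $k$ with $0<|\sigma_k|<1/\lambda_0$.

If the second condition failed for arbitrarily large $\lambda_0$, compactness would give a point of $X^*$ at which $\kappa+1$ unknown $\sigma_k$ vanish.

Take $\nu$ from Proposition 3.5. When $\Gamma(x)$ is small and positive, so is $D=d(x,X^*)$. Define
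$$\lambda_1=(2/D)^{3\nu},\qquad \lambda_{j+1}=\exp(3\lambda_j^\nu)\quad(j\ge1).$$
By part (i) of the proposition for $j=0$, and part (ii) for $j\ge1$,

$$x'\in X(\lambda_j),\quad d(x',X^*)\ge D/2\qquad\Longrightarrow\qquad\Gamma(x')\ge\lambda_{j+1}^{-1/3}. \tag{3.4}$$

One of the $\kappa+1$ disjoint intervals $[1/\lambda_{j+1},1/\lambda_j)$, $0\le j\le\kappa$, contains no $|\sigma_k|$. For this $j$, obtain $x'$ from $x$ by setting to zero every $\sigma_k$ with $|\sigma_k|<1/\lambda_{j+1}$. Then $x'\in X(\lambda_j)$ and $\|x-x'\|\le\sqrt K/\lambda_{j+1}\le D/2$. From (2.2) and (3.4),
$$\Gamma(x)\ge\lambda_{j+1}^{-1/3}-C\lambda_{j+1}^{-1/2}\ge1/\lambda_{j+1}\ge1/\lambda_{\kappa+1}.$$
For $i\ge1$ and small $D$ we have $\lambda_{i+1}^{\nu+1}\le\exp(\lambda_i^{\nu+1})$. Consequently
$$\log_\kappa(1/\Gamma(x))\le\lambda_1^{\nu+1}=(2/D)^{3\nu(\nu+1)},$$
and any positive $\alpha<1/(3\nu(\nu+1))$ will do. □

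**COROLLARY 3.7.** *Under the assumption of Theorem 3.6 there is $\alpha>0$ such that, almost surely, whenever $\hat\delta=\delta+(\hat v-v)_+$ is sufficiently small, every solution $x$ of (1.4) satisfies*
$$d(x,X^*)\le\big(\log_\kappa(1/\hat\delta)\big)^{-\alpha}.$$

*Proof.* Lemma 2.3 gives $\Gamma(x)\le C\hat\delta$. Apply Theorem 3.6 and decrease $\alpha$ to absorb $C$. □

**Remark.** We have $\hat\delta=\delta$ whenever a point of $X^*$ is feasible for (1.4), which is what the tolerances in [7] are designed to ensure. By (2.4) and (2.5), this holds for small $\delta$ if some point of $X^*$ has no ties and $r\ge C_0\varepsilon$ with $C_0$ large. For $\kappa=0$ the corollary gives a power rate.

## 4. A demand model that needs every logarithm

Fix $\kappa\ge1$ and let $q=\Phi^{-1}(3/4)$. The model has $2\kappa+1$ characteristics, with the following coefficients:

- one coefficient $\xi_0$, with known mean $0$ and known variance $1$;
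- coefficients $\sigma_k\xi_k$, $k=1,\dots,\kappa$, with known mean $0$ and unknown $\sigma_k\in[0,1]$;
- unknown nonrandom coefficients $m_k\in[0,2]$, $k=1,\dots,\kappa$.

We set $\sigma_{\kappa+1}=0$. Every product has its own shock in $[-2,2]$. There are $2\kappa+1$ markets, where $k=1,\dots,\kappa$:

| Market | Utilities | Observed shares |
|---|---|---|
| $\mathsf A_k$ | $\xi_0+\sigma_k\xi_k-m_k+y_{\mathsf A_k}$ | $1/4$ |
| $\mathsf B_k$ | $\pm(\xi_0+\sigma_{k+1}\xi_{k+1})+\sigma_k\xi_k-m_k+y^\pm_{\mathsf B_k}$ | $(1/4,\,1/4)$ |
| $\mathsf C$ | $\xi_0+\sigma_1\xi_1-1+y_{\mathsf C}$ | $1/2$ |

All characteristics and prices lie in $\{-1,0,1\}$. To have two products in every market, one may add to $\mathsf A_k$ and $\mathsf C$ a product with constant utility $-1$ and share $0$; this affects neither (1.2) nor (1.4).

Every utility difference in the table, including the differences with alternative $0$, has variance at least $1$. So there are no ties, (2.4) holds uniformly on $X$, and the shares $F_t$ are Lipschitz in $(y,m)$, uniformly in $\sigma$.

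In market $\mathsf B_k$, an exponentially small fraction of consumers finds both products acceptable. These consumers buy only one, which lowers total sales. Once $\mathsf A_k$ has fixed $m_k$, and the shocks are zero, only a positive $\sigma_{k+1}$ can make up the loss.

**LEMMA 4.1.** *Let $m_k=q\sqrt{1+\sigma_k^2}$, and let the shocks in $\mathsf B_k$ be zero. Then each product in $\mathsf B_k$ has share $\frac14+\frac12(H_k-G_k)$, where $H_k$ and $G_k$ are continuous functions of $(\sigma_k,\sigma_{k+1})$. We have $G_k=0$ if $\sigma_k=0$, and*

$$\sigma_{k+1}^2/15\le H_k\le\sigma_{k+1}^2, \tag{4.1}$$

$$c\,\sigma_k\,\Phi(-q/\sigma_k-3)\le G_k\le\tfrac12\exp\big(-q^2/(2\sigma_k^2)\big)\qquad\text{if }\sigma_k>0. \tag{4.2}$$

*Proof.* The two shares are equal by symmetry. Their sum is the probability that at least one utility is positive. By inclusion–exclusion it equals $\frac12+H_k-G_k$, where
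$$H_k=2\big(\Phi(q)-\Phi(q\vartheta)\big),\qquad \vartheta=\Big(\frac{1+\sigma_k^2}{1+\sigma_k^2+\sigma_{k+1}^2}\Big)^{1/2},$$
$$G_k=P\Big\{\sigma_k\xi_k>m_k+\sqrt{1+\sigma_{k+1}^2}\,|\zeta|\Big\},$$
and $\zeta$ is standard normal and independent of $\xi_k$. Since $\sigma_{k+1}^2/6\le1-\vartheta\le\sigma_{k+1}^2$, (4.1) follows from $q\varphi(q)>\frac15$ and $2q\varphi(0)<1$.

The event defining $G_k$ is contained in $\{\xi_k>q/\sigma_k\}$. It contains $\{|\zeta|\le\sigma_k,\ \xi_k>q/\sigma_k+3\}$, because $m_k\le q(1+\sigma_k)$ and $q+\sqrt2<3$. This gives (4.2). □

**LEMMA 4.2.** *(i) In this model, (1.2) has a unique solution $x^*$. It has $\sigma_k=0$ and $m_k=q$ for $k=1,\dots,\kappa$, $y_{\mathsf C}=1$, and all other shocks zero.*

*(ii) For each $\omega\in(0,\frac16]$ there is $\bar x(\omega)\in X$ with $\sigma_1=\omega$ and the same shocks as $x^*$ that satisfies the share equations in every market except $\mathsf B_\kappa$. There, each share falls short by $G_\kappa/2$. Its coordinates satisfy*

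$$0<\sigma_{k+1}<\sigma_k,\qquad \sigma_{k+1}^2\le\tfrac{15}2\exp\big(-q^2/(2\sigma_k^2)\big),\qquad 1\le k<\kappa. \tag{4.3}$$

*Proof.* (i) The point $x^*$ is feasible, and market $\mathsf C$ forces $y_{\mathsf C}=1$. Hence $v=\frac12$, and all other shocks vanish at every solution. Market $\mathsf A_k$ then forces $m_k=q\sqrt{1+\sigma_k^2}$, and $\mathsf B_k$ forces $G_k=H_k$. If $\sigma_{k+1}=0$, then $G_k=H_k=0$, so $\sigma_k=0$ by (4.2). Descend from $\sigma_{\kappa+1}=0$.

(ii) Suppose that $\sigma_k\in(0,\frac16]$ has been chosen, and put $m_k=q\sqrt{1+\sigma_k^2}$. Let $k<\kappa$. At $\sigma_{k+1}=0$ we have $H_k<G_k$. At $\sigma_{k+1}=\sigma_k$ we have $H_k>G_k$, because $q^2/2>0.227$ and $ze^{-0.227z}<\frac2{15}$ for $z\ge36$. Choose $\sigma_{k+1}$ in between so that $H_k=G_k$. Then (4.1) and (4.2) give (4.3). □

Lemma 4.2 provides nearly feasible points far from $x^*$. Market $\mathsf C$ makes problem (1.4) prefer them.

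**THEOREM 4.3.** *In this model, almost surely, problem (1.4) has a solution for all small $\delta$, and $\hat v-v=O(\delta)$. As $\delta\to0$, uniformly over its solutions $x$,*
$$\sigma_1=(1+o(1))\,\ell\quad\text{and}\quad\|x-x^*\|=(1+o(1))\,\ell,\qquad\text{where }\ \ell=\frac{q}{\sqrt{2\log_\kappa(\delta^{-1/2})}}.$$

*Proof.* Write $\Lambda_j=\log_j(\delta^{-1/2})$. Fix $\theta\in(0,1)$, and decrease $\beta$ in Lemma 2.3 so that $1+\beta\le\theta^{-2}$. By (2.4) and (2.5), the exact shares at any feasible point of (1.4) are within $O(\delta)$ of the observed ones.

**Step 1. The shock in market $\mathsf C$.** Put $a=y_{\mathsf C}-1$ and $w=\sqrt{1+\sigma_1^2}$, so that the utility $u$ has law $N(a,w^2)$. For one product, the solution of (1.3) is
$$s^\varepsilon=\min\{1,u_+/\varepsilon\}+\varepsilon(u-\varepsilon)_+/(1+\varepsilon^2).$$
The first term has mean $\varepsilon^{-1}\int_0^\varepsilon\Phi((a-z)/w)\,dz$, and $\mathbb E(u-\varepsilon)_+=w/\sqrt{2\pi}+O(|a|+\varepsilon)$. Hence
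$$F^\varepsilon_{\mathsf C,\infty}=\frac12+\frac{a-\varepsilon/2+\varepsilon w^2}{\sqrt{2\pi}\,w}+O\big((|a|+\varepsilon)^2\big).$$
Define
$$a_0(\omega)=\varepsilon/2-\varepsilon(1+\omega^2)-r\sqrt{2\pi(1+\omega^2)}.$$
If the constraint of market $\mathsf C$ in (1.4) holds, then $a=O(\delta)$, and so

$$F^\varepsilon_{\mathsf C,N}-\big(\tfrac12-r\big)=\frac{a-a_0(\sigma_1)}{\sqrt{2\pi}\,w}+O(\delta^{1+\beta}). \tag{4.4}$$

Every feasible point therefore has $a\ge a_0(\sigma_1)-C\delta^{1+\beta}$. On the other hand, for each $\sigma_1$, continuity gives an $a\in[-1,1]$ with $F^\varepsilon_{\mathsf C,N}=\frac12-r$. By (4.4), this $a$ equals $a_0(\sigma_1)+O(\delta^{1+\beta})$. Note also that $a_0=O(\delta)$ on $[0,1]$ and that

$$a_0(\omega)-a_0(\omega')\ge\tfrac12\delta\,(\omega'^2-\omega^2)\qquad\text{for }0\le\omega\le\omega'\le1. \tag{4.5}$$

**Step 2. A feasible point with $\sigma_1=\theta\ell$.** Start from $\bar x(\theta\ell)$ and put $z_k=q^2/(2\sigma_k^2)$. Then $z_1=\theta^{-2}\Lambda_\kappa$, and $z_{k+1}\ge q^2e^{z_k}/15$ by (4.3). Since $\theta^{-2}>1$, induction gives $z_k\ge\theta^{-2}\Lambda_{\kappa+1-k}$ for small $\delta$. Thus
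$$G_\kappa\le e^{-z_\kappa}\le\delta^{1/(2\theta^2)}\le\delta^{(1+\beta)/2}.$$

In each of the markets $\mathsf A_k$ and $\mathsf B_k$, give the products a common shock $y$. The exact total share is the probability that
$$\xi_0+\sigma_k\xi_k,\qquad\text{respectively}\qquad|\xi_0+\sigma_{k+1}\xi_{k+1}|+\sigma_k\xi_k,$$
exceeds $m_k-y$. Here $m_k\in[0.67,0.69]$, and both variables have densities bounded below on $[\frac12,1]$, uniformly in $\sigma$. By (2.4) and the intermediate value theorem, some $y=O(\delta^{(1+\beta)/2})$ makes the total of $F^\varepsilon_{t,\infty}$ equal to the observed total. In $\mathsf B_k$ the two regularized shares are equal by symmetry. Hence $F^\varepsilon_{t,\infty}=b_t$ in all these markets, and their constraints in (1.4) hold by (2.5).

Choose $y_{\mathsf C}$ as in Step 1. The resulting point is feasible. So (1.4) has a solution, by compactness, and

$$\hat v\le\tfrac12+a_0(\theta\ell)+C\delta^{1+\beta}. \tag{4.6}$$

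**Step 3. The lower bound.** Let $x$ solve (1.4), and let $y'$ collect its shocks outside market $\mathsf C$. By Step 1,
$$\hat v\ge\tfrac12+a_0(\sigma_1)+\tfrac12\|y'\|^2-C\delta^{1+\beta}.$$
Comparing this with (4.6), we obtain $\hat v-v=O(\delta)$, $\|y'\|=O(\sqrt\delta)$ and $a_0(\sigma_1)-a_0(\theta\ell)\le C\delta^{1+\beta}$. By (4.5),
$$\sigma_1^2\ge\theta^2\ell^2-C\delta^\beta=(\theta^2-o(1))\,\ell^2.$$
Since $\theta<1$ was arbitrary, $\sigma_1\ge(1-o(1))\ell$.

**Step 4. The upper bound.** As $\|y'\|=O(\sqrt\delta)$, market $\mathsf A_k$ gives $m_k=q\sqrt{1+\sigma_k^2}+O(\sqrt\delta)$. The Lipschitz continuity of the shares in $(y,m)$ and Lemma 4.1 then give

$$G_k\le\sigma_{k+1}^2+C\sqrt\delta. \tag{4.7}$$

For $k=\kappa$ the right side is $O(1/\Lambda_0)$. Whenever it is $O(1/\Lambda_{\kappa-k})$, the lower bound in (4.2) shows first that $\sigma_k\to0$, and then, on taking logarithms, that
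$$\sigma_k^2\le(1+o(1))\,q^2/(2\Lambda_{\kappa+1-k}).$$
This in turn bounds the right side of (4.7) for $k-1$. By downward induction, $\sigma_1\le(1+o(1))\ell$, and $\sigma_k=o(\ell)$ for $k\ge2$. The remaining coordinates of $x-x^*$ are $O(\ell^2+\sqrt\delta)=o(\ell)$. □

The model satisfies the assumption of Corollary 3.7 with the same $\kappa$ and with $\hat\delta=O(\delta)$. So $\log_\kappa$ cannot be replaced there, or in Theorem 3.6, by $\log_{\kappa-1}$, however small $\alpha$ is.

**Remark.** Assumption 1 of [7] holds here for every $r(\varepsilon)\to0$, by Theorem 4.3. Assumption 2 of [7] follows from (1.1). The boundedness of utilities assumed in [7, §3] fails, as it does for the normal tastes used in [7, §4]; our proofs do not need it.

Finally, suppose that the shares are themselves estimated from observed purchases. Then the difficulty affects every method, already for small $\kappa$. Define $E_0=6$ and $E_{j+1}=2^{E_j}$.

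**THEOREM 4.4.** *In this model, suppose that the shocks are known and that the choices of at most $E_\kappa$ consumers are observed in each market, all consumers being independent. Then, under at least one of the parameter vectors $x^*$ and $\bar x(1/6)$, any estimator of $\sigma_1$ errs by at least $1/12$ with probability greater than $0.49$.*

*Proof.* At $\bar x(1/6)$ put $h_k=1/(6\sigma_k^2)$, so that $h_1=6$. We have $3q^2>1.36$, and $e^{1.36h}\ge45\cdot2^h$ for $h\ge6$. So (4.3) gives $h_{k+1}\ge e^{1.36h_k}/45\ge2^{h_k}$, and hence $h_\kappa\ge E_{\kappa-1}$. By (4.2),
$$G_\kappa\le\tfrac12e^{-1.36h_\kappa}\le1/(90E_\kappa).$$
The two parameter vectors give the same choice probabilities in every market except $\mathsf B_\kappa$, where the total variation distance is $G_\kappa$. The two laws of the data are therefore within $1/90$ in total variation. The events that the estimate is at distance less than $1/12$ from $0$ and from $1/6$ are disjoint. Thus the two probabilities of success sum to at most $1+1/90$. □

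For example, with three unknown variances and seven markets, $2^{2^{64}}$ consumers per market are not enough.

## 5. Concluding remarks

For independent normal coefficients in a compact box, and with the optimal value overestimated by at most $O(\delta)$, the worst-case rate of the SAA regularized method has exactly one logarithm for each unknown variance that vanishes. If none vanishes at any solution, the rate is a power of $\delta$. No fixed number of logarithms serves for all instances, so a general rate for the method of [7] requires a further assumption. Uniqueness of the solution, positive shares and the absence of ties are not enough. The example is deliberately degenerate, and we do not claim that it describes typical data.

Two questions are left open. First, the proof of Theorem 3.6 gives no explicit value for $\alpha$. Second, the lower bounds apply to the full model of [7, §4], which contains (1.1), but the upper bound is proved only without the lognormal price coefficient. Extending it would require a substitute for the reduction to orthant probabilities in Section 3.1.
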